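\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yG}{y_{\rm G}}

\begin{document}

\begin{frontmatter}
\title{Graded personal reputations lower the threshold for intergroup cooperation under indirect reciprocity between finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

\section*{Abstract}

Players who know outsiders only by the reputation of their group can still cooperate with them through indirect reciprocity. In the model of Masuda (2012), which has infinite groups and binary reputations, this requires $br>c$, where $b$ and $c$ are the benefit and cost of help and $r$ is the frequency of ingroup interactions. I extend the model to groups of size $n$ and personal reputations with $L$ grades, and allow a group to suspend cooperation while one of its members holds the worst grade. Payoffs are long-run averages, and assessments are wrong with probability $\epsilon<1/2$. Let $b>c$, and let $n$ and $L$ grow with $n^{1/L}\to z$. I prove that norms stable against every single mutant can approach full cooperation if $br\ge\kappa c$, where
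\[
\kappa=\min\left\{1,\ \frac{\epsilon(1-\epsilon)(z-1)}{(1-2\epsilon)(1-\epsilon+\epsilon z)}\right\}.
\]
Thus $b>c$ suffices when $L$ grows faster than $\log n$. The threshold is exact among norms that never intentionally blame an obedient donor, derive each grade from its holder's own assessments, and use $n^{o(1)}$ head-count tests and past group assessments. Below the threshold, I determine the least ingroup favoritism that such norms must tolerate. When $\epsilon\to0$, binary reputations already suffice for every $b>c$, provided that $n>b/c$ and $n\epsilon\to0$.

\section{Introduction}\label{sec:introduction}

Under indirect reciprocity, a player pays to help a stranger because the reputation earned by doing so attracts help from others \citep{Nowak1998,Ohtsuki2004}. This incentive weakens at the boundary of a group. Outsiders who cannot tell the members apart reward or punish all of them together, so each member is tempted to live on a reputation that the rest maintain.

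\citet{Masuda2012} studied this problem in a population of infinitely large groups. In his model, players know the personal reputations of ingroup members and one reputation for each outgroup. He enumerated 65536 pairs of an action rule and a second-order social norm. The stable pairs include full cooperation, partial ingroup favoritism, and perfect ingroup favoritism, in which outsiders are helped with probability $1$, $1/2$, and $0$, respectively. In the limit of rare errors, every stable pair with a positive payoff requires
\begin{equation}
br>c.\label{eq:masuda}
\end{equation}
Here $b$ is the benefit of help, $c$ is its cost, and $r$ (his $r^{\rm in}$) is the probability that an interaction takes place within a group. The condition is severe when most encounters are with outsiders. Masuda proposed competition between groups as the way to lift it.

Later studies have examined personal reputations shared within groups \citep{Nakamura2012,Kessinger2023}, the use of stereotypes \citep{Stewart2023,Kawakatsu2024,Wei2026}, and collective reputations in public goods games \citep{Wei2025}. For populations without groups, three-valued reputations have been explored \citep{Tanabe2013,Murase2022}, and the stable third-order norms with binary public reputations are known exactly \citep{Glynatsi2025}. To my knowledge, none of these studies determines how far Eq.~\eqref{eq:masuda} can be relaxed while outsiders continue to see only a group reputation.

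I answer this question for a class of norms with graded personal reputations and undiscounted payoffs. The construction combines two devices distinguished by \citet{Fearon1996}: policing within the group and retaliation against the whole group. Policing deals with the frequent accusations caused by errors. Collective retaliation is reserved for a record so bad that an obedient player almost never acquires it. I show that the combination replaces Eq.~\eqref{eq:masuda} by $br\ge\kappa c$ in large groups, with an explicit $\kappa\in[0,1]$, and that no norm in the class does better. I also find the largest stable probability of intergroup cooperation when this condition fails.

\section{Methods}

\subsection{Model}

\subsubsection{Population structure and the donation game}

There are infinitely many groups, each with $n\ge2$ members. Every player becomes a donor at the times of an independent Poisson process of rate 1. With probability $r\in(0,1)$, the recipient is a uniformly chosen other member of the donor's group. Otherwise, the recipient comes from a random outgroup, and I call the round an outgroup round. Cooperation (C) costs the donor $c>0$ and gives the recipient $b>c$. Defection (D) has no cost or benefit. A player's payoff is the long-run average per unit time.

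Each player has a personal reputation, or \emph{grade}, which takes one of $L$ values and is known only within the player's group. Each group has a public reputation, good (G) or bad (B).

\subsubsection{Action rule}

In every round, the action rule prescribes C or D. The prescription may depend on the donor's grade, on whether the recipient is in the ingroup, and on the recipient's grade (ingroup) or group reputation (outgroup). It may also depend on $J$ \emph{alarms}. An alarm is the truth value of a statement of the form ``at least $k$ members of the donor's group have a grade in the set $S$.'' The prescription may be drawn by a lottery whose outcome is seen within the donor's group before the donor acts. I use a lottery only to produce partial ingroup favoritism.

\subsubsection{Social norms and reputation updates}

After each round, an ingroup observer gives the donor a verdict, G or B, based on the action, the prescription, and the information available to the action rule. After an outgroup round, an outgroup observer also gives a verdict on the donor's group. This verdict is a function $s_{\rm oo}$ of the action and the reputation of the recipient's group. For example, under \emph{standing}, it is B exactly when the donor defects against a G group. Every verdict is reversed by error, independently, with probability $\epsilon\in(0,1/2)$.

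The donor's grade is then updated by a stochastic matrix $T_{\rm G}$ or $T_{\rm B}$, according to the ingroup verdict. I assume that
\[
M=(1-\epsilon)T_{\rm G}+\epsilon T_{\rm B}
\]
is irreducible and denote its stationary distribution by $\mu$. The \emph{record} $\omega$ of a group is the list of the last $K$ verdicts on it. The group's reputation is a fixed function of its record.

An action--norm pair is \emph{fair} if the ingroup observer intends G whenever the donor obeys the prescription. Masuda's model has $L=2$, $K=1$, $J=0$, and $n=\infty$, with the grade equal to the last verdict. His discriminators, who help exactly the G recipients, form fair pairs with his standing and judging norms, but not with shunning. I consider fair pairs except in Sec.~\ref{sub:infinite}.

\subsubsection{Mutant types}

Let $\pi$ be the resident payoff. A \emph{single mutant} is assessed by the resident norm but may use any strategy. It may randomize and may use the whole history of its group, including all grades and the record. I call a pair \emph{stable} if there is $\xi>0$ such that the expected total payoff of every single mutant up to time $t$ is at most
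\[
\pi t-\xi\,\E[\text{number of disobediences up to time }t]+O(1).
\]
In particular, a mutant that disobeys with positive frequency earns strictly less than $\pi$.

A \emph{group mutant} is a whole group that uses any strategies and any internal norm, while outsiders treat it according to the resident pair. Its long-run mean payoff per member (the upper limit, if necessary) is denoted by $\pi'_{\rm g}$.

\subsection{Analysis methods}

\subsubsection{Reputations in the equilibrium}

Under a fair pair, each resident receives verdict B with probability $\epsilon$ in every round. The grades of residents are therefore independent Markov chains with stationary distribution $\mu$, whatever a mutant does.

Let $X$ be the list of grades in a group, and let $p$ be the fraction of G groups. Given $p$, the state $(X,\omega)$ is a finite irreducible Markov chain. In an equilibrium, the stationary probability that this chain has reputation G equals $p$. An equilibrium exists by continuity, and the results below apply to every equilibrium.

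Let $x$ and $y$ be the equilibrium probabilities of cooperation with ingroup and outgroup recipients, respectively. Then
\begin{equation}
\pi=(b-c)\left[rx+(1-r)y\right].\label{eq:pi}
\end{equation}
I write $\yG$ for the probability that a donor helps a member of a G outgroup. It depends only on $n$, $\mu$, and the action rule.

\subsubsection{Stability against invasion by single mutants}\label{sub:poisson}

I use the standard method of relative values \citep{Puterman1994}, which has been applied to reputations by \citet{Ohtsuki2009} and \citet{Glynatsi2025}. Let $\mathcal L$ be the generator of $(X,\omega)$, let $f(X,\omega)$ be the expected payoff rate of a focal resident, and let $H$ solve
\[
\mathcal LH=\pi-f.
\]
The value of an action is its immediate payoff plus the expectation of $H$ after the round. The \emph{loss} from a disobedience is the value of the prescribed action minus that of the other action. By Dynkin's formula, a mutant's expected payoff up to time $t$ equals $\pi t+O(1)$ minus the expected sum of its losses. There are finitely many situations in which a donor acts. Hence the pair is stable if the loss is positive in each of them.

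\section{Results}\label{sec:results}

\subsection{The threshold for intergroup cooperation}

For $0\le s<(1-\epsilon)/(1-2\epsilon)$, define
\[
\epsilon_s=\epsilon+(1-2\epsilon)s,\qquad
\gamma(s)=\frac{\epsilon_s(1-\epsilon)}{\epsilon(1-\epsilon_s)}.
\]
For $s\le1$, a donor who deserves blame with probability $s$ receives verdict B with probability $\epsilon_s$. The function $\gamma$ increases from $1$ to $\infty$. For $z\in[1,\infty)$, let
\begin{equation}
\kappa=\min\{1,\gamma^{-1}(z)\}
=\min\left\{1,\ \frac{\epsilon(1-\epsilon)(z-1)}{(1-2\epsilon)(1-\epsilon+\epsilon z)}\right\},\label{eq:kappa}
\end{equation}
and let $\kappa=1$ for $z=\infty$. Finally, let
\begin{equation}
y^*=\min\left\{1,\ \frac{(b-c)r+(1-\kappa)c}{c(1-r)}\right\}.\label{eq:ystar}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $b>c>0$, $r\in(0,1)$, and $\epsilon\in(0,1/2)$. Let $n,L\to\infty$ along a sequence with $n^{1/L}\to z\in[1,\infty]$.
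\begin{enumerate}
\item[(a)] For every $\bar y\in[0,y^*]$ and $\delta>0$, there is a constant $K$ with the following property. For all sufficiently late terms of the sequence, some fair pair with $L$ grades, record length $K$, and at most one alarm is stable and satisfies
\[
x\ge1-\delta,\qquad |y-\bar y|\le\delta,\qquad
\pi'_{\rm g}\le\pi+\delta\ \text{ for every group mutant.}
\]
\item[(b)] Every sequence of stable fair pairs with $L$ grades and $J,K\le n^{o(1)}$ satisfies $\limsup y\le y^*$.
\end{enumerate}
In particular, such pairs can approach full cooperation if and only if $br\ge\kappa c$.
\end{theorem}

If $L/\log n\to\infty$, then $\kappa=0$, and $b>c$ is the only condition. As an intermediate example, $\epsilon=0.05$ and $L\sim\log_2n$ give $\kappa\approx0.05$. Masuda's threshold is recovered when $z\ge[(1-\epsilon)/\epsilon]^2$. For given $br<c$, the critical number of grades is asymptotically $\log n/\log\gamma(br/c)$.

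The second theorem concerns rare errors and a fixed number of grades. Its first part leaves Masuda's group reputation unchanged and includes binary personal reputations.

\begin{theorem}\label{thm:rare}
Fix $L\ge2$ and $0<br<c<b$. Let $\epsilon\to0$, with $n$ allowed to depend on $\epsilon$.
\begin{enumerate}
\item[(a)] Suppose that $n>b/c$ and $n\epsilon^{L-1}\to0$. For small $\epsilon$, there are stable fair pairs with $L$ grades, $J=K=1$, and $s_{\rm oo}=$ standing such that $x,y\to1$ and $\pi'_{\rm g}\le\pi+o(1)$ uniformly over group mutants.
\item[(b)] Suppose that $n\epsilon^{L-1}\to\infty$ and that $J$ and $K$ are bounded. Then stable fair pairs with $L$ grades satisfy $\limsup y\le(b-c)r/[c(1-r)]<1$.
\end{enumerate}
\end{theorem}

The construction for part (a) does not use $br<c$, so that part holds for every $b>c$. I first prove the two upper bounds on $y$ and then construct the stable pairs.

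\subsection{A necessary condition for stability}\label{sub:necessary}

A mutant that cheats only occasionally is hidden among the unlucky residents. It may lose the help of its ingroup, but it barely changes the group's reputation. The following bound makes this precise.

\begin{proposition}\label{prop:necessary}
Every stable fair pair satisfies, for all $s\in[0,1]$,
\begin{equation}
c(1-r)y\le(b-c)rx+(1-s)c+bK\left[\frac1n+2J\left(\frac{\gamma(s)^{L-1}}{n}\right)^{1/3}\right].\label{eq:necessary}
\end{equation}
\end{proposition}

\begin{proof}
Consider the mutant that defects with probability $s$ when C is prescribed and obeys otherwise. Put $\Gamma=\gamma(s)^{L-1}$, and let $\nu$ be the stationary distribution of its grade.

Conditional on holding grade $\ell$, the mutant receives verdict B with some probability $e_\ell\in[\epsilon,\epsilon_s]$. Balancing the flows into and out of each grade shows that $\nu$ is stationary for the matrix $M'$ whose $\ell$th row is that of $(1-e_\ell)T_{\rm G}+e_\ell T_{\rm B}$. Entrywise,
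\[
\frac{1-\epsilon_s}{1-\epsilon}M\le M'\le\frac{\epsilon_s}{\epsilon}M.
\]
The Markov chain tree theorem \citep{Leighton1986} states that the stationary probability of a state of an irreducible chain is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree. Each tree has $L-1$ edges, so
\begin{equation}
\nu(\ell)\le\Gamma\mu(\ell)\quad\text{for every }\ell.\label{eq:tree}
\end{equation}
Bounds of this type go back to \citet{Hellman1970}; see also \citet{OCinneide1993}.

Now couple two copies of a group, with the focal player a resident in one and the mutant in the other. Use the same rounds, recipients, errors, and random numbers, and take a stationary version of the joint chain. The other $n-1$ members have the same grades in both copies, and these grades are independent with distribution $\mu$.

Consider an alarm defined by $S$ and $k$, and put $a=\min\{\mu(S),1-\mu(S)\}$. The alarm is constant if $a=0$, so suppose that $a>0$. It can differ between the copies only if two events both occur.

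The first event is that exactly $k-1$ other members have grades in $S$. By the standard Fourier bound, a binomial variable of variance $v$ takes no value with probability above $v^{-1/2}$. Here $v=(n-1)a(1-a)\ge na/4$, so this event has probability at most $2/\sqrt{na}$. The second event is that the focal grade lies in $S$ in exactly one copy. By Eq.~\eqref{eq:tree}, applied to $S$ or its complement, this has probability at most $2\Gamma a$. The alarm therefore differs with probability at most
\[
\min\left\{\frac2{\sqrt{na}},\,2\Gamma a\right\}
\le\left(\frac2{\sqrt{na}}\right)^{2/3}(2\Gamma a)^{1/3}
=2\left(\frac\Gamma n\right)^{1/3}.
\]

An outgroup round gives the same verdict on the group in both copies unless the donor is the focal player or some alarm differs. Each verdict stays in the record for $K$ outgroup rounds, which arrive as a Poisson process. Hence the records differ for a fraction of time at most $\Delta=K[1/n+2J(\Gamma/n)^{1/3}]$.

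The mutant thus receives at least $b(1-r)(y-\Delta)$ per unit time from outsiders and pays at most $c(1-s)$. Stability requires $\pi\ge b(1-r)(y-\Delta)-c(1-s)$. With Eq.~\eqref{eq:pi}, this gives Eq.~\eqref{eq:necessary}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and \ref{thm:rare}(b)]
In Theorem~\ref{thm:main}, there is nothing to prove if $\kappa=0$. Otherwise, fix $s<\kappa$. Then $\gamma(s)<z$, so $\gamma(s)^{L-1}/n$ is eventually below a fixed negative power of $n$. The last term of Eq.~\eqref{eq:necessary} tends to zero. Use $x\le1$ and let $s\uparrow\kappa$.

In Theorem~\ref{thm:rare}, fix $s<1$. Because $\gamma(s)\le1/[\epsilon(1-s)]$, the last term again tends to zero. Let $s\uparrow1$.
\end{proof}

\subsection{Ladder norms}\label{sub:ladder}

The stable pairs will have the following form, which I call a \emph{ladder}. The grades are $0,1,\dots,N$, where $N=L-1$ and larger numbers are worse. Edge $j\in\{1,\dots,N\}$ joins grades $j-1$ and $j$.

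\begin{itemize}
\item The ingroup observer intends B exactly when the donor defects although C was prescribed. The subnorm $s_{\rm oo}$ is standing.
\item Verdict B moves a donor from $j-1$ to $j$ with probability $q\sigma_j\alpha_j$. Verdict G moves a donor from $j$ to $j-1$ with probability $q\sigma_j\beta_j$. Otherwise, the grade is unchanged. Here $\alpha_j,\beta_j>0$. Certain \emph{slow} edges have $\sigma_j=\sigma$, and the rest have $\sigma_j=1$. The positive numbers $\sigma$ and $q$ will be taken small, in this order.
\item D is always prescribed to a donor of grade $N$ and against a B outgroup. Either there is no alarm, or there is the single alarm ``some member has grade $N$,'' during which D is prescribed to everybody.
\end{itemize}

Let $O$ denote the grades of the members other than the focal player. I call $O$ \emph{quiet} if it does not set off the alarm. Without an alarm, every $O$ is quiet.

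In time units of $1/q$, a resident's grade is a birth--death chain with rate $\sigma_j\epsilon\alpha_j$ from $j-1$ to $j$ and rate $\sigma_j(1-\epsilon)\beta_j$ from $j$ to $j-1$. Denote its generator by $Q$ and its transition probabilities by $P_t$. Its stationary distribution satisfies
\begin{equation}
\frac{\mu(j)}{\mu(j-1)}=\frac{\epsilon\alpha_j}{(1-\epsilon)\beta_j},\label{eq:mu}
\end{equation}
so $\mu$ and $\yG$ do not depend on $\sigma$ or $q$. With $\beta_0=\alpha_{N+1}=0$, put
\[
\theta_\ell=(1-\epsilon)\beta_\ell-\epsilon\alpha_{\ell+1}.
\]

If the grades are held fixed at $X=(\ell,O)$, the stationary record consists of $K$ independent verdicts. Let $\psi(X)$ be the resulting probability that the group is G, and let $\bar f(X)$ be the resulting mean of $f$. Let $X_t=(\ell_t,O_t)$ evolve by independent copies of $Q$, let $\bar\pi$ be the stationary mean of $\bar f$, and define
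\begin{align*}
H_0(X)&=\int_0^\infty\left(\E_X\bar f(X_t)-\bar\pi\right)dt,\\
F_j(t,O)&=\E_O\left[\bar f(j-1,O_t)-\bar f(j,O_t)\right].
\end{align*}
Appendix~A shows that, as $q\to0$ with the other parameters fixed, every equilibrium satisfies
\begin{equation}
p=\E\psi(X)+O(q),\qquad qH(X,\omega)=H_0(X)+O(q).\label{eq:average}
\end{equation}
The expectation is over independent grades with distribution $\mu$, and the additive constant in $H$ is chosen suitably.

The main difficulty is that obedience must pay in every state, including rare states in which most other members are close to grade $N$. The slow edges make the focal player's incentive insensitive to such transient conditions.

\begin{lemma}\label{lem:criterion}
Fix a ladder apart from $\sigma$ and $q$, and fix $I\subset[0,1]$. Assume the following.
\begin{enumerate}
\item[(i)] $bK/n<c$, and $(1-2\epsilon)(\alpha_{\ell+1}+\beta_\ell)>c+bK/n$ at every grade $\ell$ at which C can be prescribed.
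\item[(ii)] There are $C_1,\lambda>0$ such that, for all small $\sigma$, all $p\in I$, all quiet $O$, all $t\ge0$, and all edges $j$,
\[
F_j(t,O)\ge\theta_j-\theta_{j-1}-C_1e^{-\lambda t}\,\one\{j\text{ is slow}\}.
\]
\end{enumerate}
If $\sigma$ and then $q$ are small enough, the pair is stable in every equilibrium with $p\in I$.
\end{lemma}

\begin{proof}
For a function $h$ of the grade, write $\nabla h(j)=h(j-1)-h(j)$. Let $\one_{<j}$ be the indicator of the grades smaller than $j$, and put $g_t(i,j)=\nabla(P_t\one_{<j})(i)$. Birth--death chains are stochastically monotone, so $0\le g_t\le1$. Expanding $h$ in these indicators gives
\[
\nabla(P_th)(i)=\sum_jg_t(i,j)\nabla h(j).
\]
Because $\ell_t$ and $O_t$ are independent, it follows that
\begin{equation}
H_0(i-1,O)-H_0(i,O)=\sum_j\int_0^\infty g_t(i,j)F_j(t,O)\,dt.\label{eq:gradient}
\end{equation}

I need two facts about $g_t$. First, a function $h$ with $\nabla h(j)=1/\sigma_j$ satisfies $Qh=\theta$. Since $P_th$ tends to a constant, integrating $\frac{d}{dt}\nabla P_th=\nabla P_t\theta$ gives
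\begin{equation}
\sum_j\int_0^\infty g_t(i,j)(\theta_j-\theta_{j-1})\,dt=\frac1{\sigma_i}.\label{eq:identity}
\end{equation}
Second, put $\rho_i=\sigma_i\epsilon\alpha_i\mu(i-1)$. By detailed balance,
\[
\rho_ig_t(i,j)=-\langle Q\one_{<i},P_t\one_{<j}\rangle_\mu.
\]
The right-hand side is symmetric in $i$ and $j$, because $Q$ and $P_t$ commute and are self-adjoint. Hence $g_t(i,j)\le\rho_j/\rho_i$. For a slow edge $j$, this gives $\sigma_ig_t(i,j)=O(\sigma)$ uniformly in $t$.

Substituting (ii) into Eq.~\eqref{eq:gradient} and using these facts, I obtain
\begin{equation}
\sigma_i\left[H_0(i-1,O)-H_0(i,O)\right]\ge1-O(\sigma)\label{eq:lower}
\end{equation}
for every edge $i$ and every quiet $O$.

A group's own record affects neither its members' prescriptions nor their grades. Two copies of a group that differ only in the initial record can therefore be coupled to agree after $K$ outgroup rounds. This takes mean time $K/[n(1-r)]$, during which the payoff rates differ by at most $b(1-r)$. Thus
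\[
|H(X,\omega)-H(X,\omega')|\le bK/n.
\]

If D is prescribed, cooperating does not change the distribution of the new grade, so the loss is at least $c-bK/n>0$. If C is prescribed, then $O$ is quiet, and defecting raises the probability of an ingroup verdict B by $1-2\epsilon$. The new grade and the new record are independent given the situation and the action. By Eqs.~\eqref{eq:average} and \eqref{eq:lower}, the loss is at least
\[
(1-2\epsilon)(\alpha_{\ell+1}+\beta_\ell)\left[1-O(\sigma)\right]-O(q)-c-bK/n,
\]
where the constant in $O(q)$ may depend on $\sigma$. By (i), this is positive for small $\sigma$ and then small $q$. Stability follows from Sec.~\ref{sub:poisson}.
\end{proof}

The next lemma controls the other members. I write $\mu(\,\cdot\mid\le k)$ and $\mu(\,\cdot\mid\ge k)$ for $\mu$ conditioned on the indicated grades.

\begin{lemma}\label{lem:comparison}
The following bounds hold with $C_2,\lambda>0$ independent of $\sigma$.
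\begin{enumerate}
\item[(i)] If edges $1,\dots,k$ are not slow, then $P_t(\ell,0)\le\mu(0\mid\le k)+C_2e^{-\lambda t}$ for all $\ell$.
\item[(ii)] If edges $k+1,\dots,N$ are not slow, then $P_t(\ell,N)\le\mu(N\mid\ge k)+C_2e^{-\lambda t}$ for all $\ell$.
\item[(iii)] If $N$ is the only slow edge among $k+1,\dots,N$, then $\sup_tP_t(\ell,N)\le\mu(N\mid\ge k)+o(1)$ as $\sigma\to0$, for all $\ell<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), couple the chain monotonically so that it is never smaller than the chain restricted to $\{0,\dots,k\}$ and started at $0$. The restricted chain does not involve $\sigma$ and converges exponentially to $\mu(\,\cdot\mid\le k)$. Part (ii) is symmetric.

For (iii), the probability of reaching $N$ before $\{0,\dots,k\}$ tends to zero with $\sigma$. Once the chain is in $\{0,\dots,k\}$, it can be coupled so that it never exceeds a stationary copy of the chain restricted to $\{k,\dots,N\}$.
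\end{proof}

\subsection{Full cooperation and ingroup favoritism at a fixed error rate}\label{sub:construction}

This section proves Theorem~\ref{thm:main}(a).

\subsubsection{The action--norm pair}

Put
\[
W=br+c(1-r)(1-\bar y).
\]
This is the payoff rate that a player forfeits by receiving no ingroup help and having to help all outsiders instead of a fraction $\bar y$. The assumption $\bar y\le y^*$ gives $W\ge\kappa c$. Since $y^*>0$, an arbitrarily small change in $\bar y$ lets me assume that $\bar y>0$ and $W>\kappa c$. There are two cases, with an integer $d$ to be chosen below.

\begin{itemize}
\item Case I: $W>c$. Use no alarm, let $d+1$ be the only slow edge, and put $V=c$.
\item Case II: $W\le c$. Use the alarm, let $d+1$ and $N$ be the slow edges, and put $V=c-b(1-r)\bar y$. Then $W-V=(b-c)[r+(1-r)\bar y]>0$.
\end{itemize}
In both cases, I can choose $w$ with
\[
\max\{V,\kappa c\}<w<\min\left\{W,\ \frac{(1-\epsilon)c}{1-2\epsilon}\right\},
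\]
and then $\bar c>c$ such that $s=w/\bar c>\kappa$. It follows that $\epsilon<\epsilon_s<1$ and $\gamma(s)>1$. In Case II, $\kappa<1$, so $\gamma(s)>z$.

Table~\ref{tab:ladder} defines the ladder. Players with grades above $d$ receive no ingroup help. I call grades $0$ and $N$ \emph{idle}, because their holders help nobody.

\begin{table}[ht]
\centering
\caption{The ladder for Theorem~\ref{thm:main}(a). The second and third columns give the probability that C is prescribed when no alarm is on. D is prescribed against all other recipients.}
\label{tab:ladder}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Donor's grade $\ell$ & Ingroup, grade $\le d$ & G outgroup & $\alpha_{\ell+1}$ & $\beta_\ell$ & $\theta_\ell$\\ \hline
$0$ & 0 & 0 & $\frac{c(1-r)\bar y}{2\epsilon}$ & 0 & $-\frac{c(1-r)\bar y}{2}$\\ \hline
$1,\dots,d$ & 1 & $\bar y$ & $\frac{\bar c(1-\epsilon)}{1-2\epsilon}$ & $\frac{\bar c\epsilon}{1-2\epsilon}$ & $0$\\ \hline
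$d+1,\dots,N-1$ & 1 & 1 & $\frac{\bar c(1-\epsilon_s)}{1-2\epsilon}$ & $\frac{\bar c\epsilon_s}{1-2\epsilon}$ & $w$\\ \hline
$N$ & 0 & 0 & 0 & $\frac{w-V}{2(1-\epsilon)}$ & $\frac{w-V}{2}$\\ \hline
\end{tabular}
\end{table}

Let $\eta>0$ be small. Constants in $O(\eta)$ will depend only on $b,c,r,\epsilon,\bar y,w$, and $\bar c$. Fix an integer
\begin{equation}
K\ge\frac1{4(1-2\epsilon)^2\eta^3}.\label{eq:K}
\end{equation}
A group is G exactly when the fraction of B verdicts in its record is at most
\[
\tau=\epsilon+(1-2\epsilon)(1-\bar y+2\eta).
\]

By Eq.~\eqref{eq:mu}, the ratio $\mu(j)/\mu(j-1)$ equals $1$ for $2\le j\le d$ and $1/\gamma(s)$ for $d+2\le j\le N-1$. At the three remaining edges, it is a positive constant independent of $d$ and $N$. Therefore, $\mu(0\mid\le d)$ and $\mu(\{\ell>d\})$ are $O(1/d)$ uniformly in $N\ge d+2$. Fix $d$ so that both are at most $\eta^2$.

Moreover, $\mu(N\mid\ge d+1)=O(\gamma(s)^{d-N})$. Recall that $\gamma(s)>z$ in Case II. Late in the sequence, I therefore have $N\ge d+2$, $bK/n\le\eta$, and
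\begin{equation}
\mu(N\mid\ge d+1)\le
\begin{cases}\eta^2&\text{in Case I},\\ \eta^2/n&\text{in Case II}.\end{cases}\label{eq:tail}
\end{equation}
Fix such $n$ and $L$. Only $\sigma$ and $q$ remain to be chosen.

\subsubsection{Probability of cooperation}

Let $\phi(X)$ be the fraction of idle grades in $X$. When no alarm is on, a verdict on the group is B with probability at most $\epsilon+(1-2\epsilon)(1-\bar y+\phi(X))$. If $\phi(X)\le\eta$, this is at most $\tau-(1-2\epsilon)\eta$, and Chebyshev's inequality with Eq.~\eqref{eq:K} gives $\psi(X)\ge1-\eta$. Hence, for any value of $\phi(X)$,
\begin{equation}
\psi(X)\ge1-\eta-\phi(X)/\eta\quad\text{when no alarm is on.}\label{eq:psi}
\end{equation}
In the equilibrium, $\E\phi\le2\eta^2$, and the alarm has probability at most $\eta^2$. By Eq.~\eqref{eq:average}, every equilibrium has $p\in I=[1-4\eta,1]$ when $q$ is small. A player's grade lies in $\{1,\dots,d\}$ with probability at least $1-2\eta^2$, so
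\begin{equation}
x=1-O(\eta),\qquad \yG=\bar y+O(\eta),\qquad y=p\yG=\bar y+O(\eta).\label{eq:xy}
\end{equation}

When the alarm is on, a verdict on the group is B with probability $\epsilon+(1-2\epsilon)p$. For $p\in I$ and $7\eta\le\bar y$, this is at least $\tau+(1-2\epsilon)\eta$. Thus
\begin{equation}
\psi(X)\le\eta\quad\text{when the alarm is on.}\label{eq:psi alarm}
\end{equation}

\subsubsection{Stability against invasion by single mutants}

I apply Lemma~\ref{lem:criterion}. Condition (i) holds for small $\eta$, because $bK/n\le\eta$ and $(1-2\epsilon)(\alpha_{\ell+1}+\beta_\ell)=\bar c$ for $1\le\ell\le N-1$.

For condition (ii), let $O$ be quiet and $p\in I$. Use Lemma~\ref{lem:comparison}(i) with $k=d$. With $k=d+1$, use part (ii) of that lemma in Case I and part (iii) in Case II. By Eq.~\eqref{eq:tail}, for small $\sigma$ and all $t$,
\[
\E\phi(O_t)\le3\eta^2+2C_2e^{-\lambda t},\qquad
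\Pr(O_t\text{ is not quiet})\le2\eta^2.
\]
A change in one player's grade that leaves the alarm unchanged alters the probability of each B verdict on the group by at most $1/n$. It therefore alters $\psi$ by at most $K/n$ and the benefit from outsiders by at most $bK/n\le\eta$. I now examine the edges. The constant $C_1$ below is independent of $\sigma$.

\emph{Edge 1.} Grades $0$ and $1$ receive the same ingroup help. When $O_t$ is quiet, grade $1$ pays at least $c(1-r)p\bar y$ more. Hence, for small $\eta$,
\[
F_1(t,O)\ge c(1-r)\bar y-O(\eta)\ge\theta_1-\theta_0.
\]

\emph{Edge $d+1$.} When $O_t$ is quiet, grade $d$ receives ingroup benefits $br[1-\phi(O_t)]$, whereas grade $d+1$ receives none and pays $c(1-r)p(1-\bar y)$ more. Hence
\[
F_{d+1}(t,O)\ge W-O(\eta)-C_1e^{-\lambda t}.
\]
This edge is slow, and $\theta_{d+1}-\theta_d=w<W$. The required inequality holds for small $\eta$.

\emph{Edge $N$.} Neither adjacent grade receives ingroup help, and grade $N-1$ pays at most $c$. In Case I, this gives $F_N(t,O)\ge-c-\eta=-V-\eta$. In Case II, the payoff difference is zero if $O_t$ is not quiet. If it is quiet, Eqs.~\eqref{eq:psi} and \eqref{eq:psi alarm} give
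\[
\bar f(N-1,O_t)-\bar f(N,O_t)\ge-c+b(1-r)\yG\left[1-2\eta-\phi(O_t)/\eta\right].
\]
Thus $F_N(t,O)\ge-V-O(\eta)-C_1e^{-\lambda t}$, and the edge is slow in this case. In both cases, $\theta_N-\theta_{N-1}=-V-(w-V)/2$, so the required inequality holds for small $\eta$.

At every other edge, the two grades act alike and are treated alike, so $F_j=0=\theta_j-\theta_{j-1}$. Lemma~\ref{lem:criterion} now gives stability.

\subsubsection{Invasion by group mutants}

Consider a mutant group over a long time interval; terms that vanish with its length are omitted. Let $y'$ be the expected fraction of outgroup rounds in which it cooperates, and let $\psi'$ be the expected fraction of time for which it is G. Its mean payoff is at most
\begin{equation}
(b-c)r+(1-r)(b\yG\psi'-cy').\label{eq:group}
\end{equation}

In any $K$ consecutive outgroup rounds, let $Z$ be the fraction of verdicts that are B and $Z_0$ the fraction intended to be B. Whatever the group does,
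\[
R=Z-\epsilon-(1-2\epsilon)Z_0
\]
is an average of $K$ martingale differences, each of variance $\epsilon(1-\epsilon)$. By Eq.~\eqref{eq:K}, $\E|R|\le(1-2\epsilon)\eta$. The definition of $\tau$ implies
\[
1-Z_0\ge\bar y\,\one\{Z\le\tau\}-2\eta-\frac{|R|}{1-2\epsilon}.
\]
An intended G requires cooperation or a B recipient group. The waiting time to the next outgroup round is independent of the record. Averaging over successive records therefore gives $y'+(1-p)\ge\bar y\psi'-3\eta$. Equations~\eqref{eq:xy} and \eqref{eq:group} yield
\[
\pi'_{\rm g}\le(b-c)\left[r+(1-r)\bar y\right]+O(\eta)=\pi+O(\eta).
\]
Taking $\eta$ small relative to $\delta$ completes the proof of Theorem~\ref{thm:main}(a).\qed

\subsection{When errors are rare and grades are few}\label{sub:rare}

\begin{proof}[Proof of Theorem~\ref{thm:rare}(a)]
Use a ladder with the alarm, in which only edge $N$ is slow. The group reputation is the last verdict. When the alarm is off, donors help exactly the ingroup recipients of grade $0$ and the members of G outgroups.

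Fix $0<u<\min\{br,(b-c)/2\}$. Put $\alpha_j=3c$ for $1\le j\le N$, so that $\theta_0=-3c\epsilon$. Choose the $\beta_j$ so that
\[
\theta_\ell=br-u\quad(1\le\ell<N),\qquad\theta_N=u.
\]
The $\beta_j$ are bounded away from zero as $\epsilon\to0$. By Eq.~\eqref{eq:mu}, $\mu(\ell)=O(\epsilon^\ell)$, and so $n\mu(N)\to0$. When the alarm is off, $\psi=1-\epsilon$. For small $q$, Eq.~\eqref{eq:average} therefore places $p$ in $I=[1-\epsilon-2n\mu(N),1]$. It follows that $x$, $\yG$, $p$, and $y$ tend to $1$.

Condition (i) of Lemma~\ref{lem:criterion} holds for $\epsilon<1/6$, because $b/n<c$. The alarm lowers $\psi$ by $(1-2\epsilon)p$. Up to an additive constant, therefore,
\[
\bar f(\ell,O)=\one\{O\text{ is quiet}\}\left[br\,\one\{\ell=0\}+U(O)\one\{\ell<N\}\right],
\]
where
\[
U(O)=(1-r)p\left[b\yG(1-2\epsilon)-c\right]-cr\phi_0(O)
\]
and $\phi_0(O)$ is the fraction of the other members with grade $0$. The function $U$ is bounded, and $U\ge b(1-r)-c-o(1)$ as $\epsilon\to0$.

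By Lemma~\ref{lem:comparison}(iii) with $k=0$, if $O$ is quiet and $\sigma$ is small, then $O_t$ is quiet with probability at least $1-2n\mu(N)$ at each time $t$. For $N\ge2$ and small $\epsilon$, I obtain
\begin{align*}
F_1&\ge br-o(1)>br-u+3c\epsilon=\theta_1-\theta_0,\\
F_N&\ge b(1-r)-c-o(1)>2u-br=\theta_N-\theta_{N-1},
\end{align*}
and $F_j=0=\theta_j-\theta_{j-1}$ at the other edges. For $N=1$, I obtain $F_1\ge b-c-o(1)>u+3c\epsilon=\theta_1-\theta_0$. Lemma~\ref{lem:criterion} gives stability.

Finally, a mutant group has $\psi'\le y'+(1-p)+\epsilon$. Equation~\eqref{eq:group} then gives $\pi'_{\rm g}\le b-c+o(1)=\pi+o(1)$.
\end{proof}

\subsection{Infinitely large groups}\label{sub:infinite}

For $n=\infty$, I follow \citet{Masuda2012} in assuming that a single mutant changes neither the frequencies of the grades in its group nor the group's reputation.

\begin{corollary}\label{cor:infinite}
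Let $n=\infty$, and put $y_\infty=\min\{1,(b-c)r/[c(1-r)]\}$. Every stable pair, fair or not, has $y\le y_\infty$. Conversely, for every $\bar y\in[0,y_\infty]$ and $\delta>0$, some stable fair pair with finite $L$ and $K$ and no alarm satisfies the three bounds in Theorem~\ref{thm:main}(a).
\end{corollary}

\begin{proof}
A mutant that always defects earns at least $b(1-r)y$. Comparison with Eq.~\eqref{eq:pi} gives $c(1-r)y\le(b-c)rx$, which proves the first claim.

For the second claim, use Sec.~\ref{sub:construction} with $\kappa=1$, so that only Case I occurs. The other members now have idle fraction $\mu(0)+\mu(N)\le2\eta^2$ at all times, and the terms $bK/n$ vanish. The focal grade is the only state relevant to the mutant, so $qH=H_0$ exactly. The estimates of Sec.~\ref{sub:construction} hold without their transient terms, and Eqs.~\eqref{eq:gradient} and \eqref{eq:identity} give stability as before.
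\end{proof}

\section{Discussion}

\subsection{Summary of the results}

Equation~\eqref{eq:masuda} says that the help available from the ingroup must outweigh the entire cost of cooperation. In a finite group, it has to outweigh only the gain from cheating that cannot be distinguished from bad luck. A player can hide among $n$ others by defecting in a fraction $s$ of the rounds when $\gamma(s)^L\ll n$. The limiting largest such fraction is $\kappa$, which explains the threshold $br\ge\kappa c$. No competition between groups is involved.

Below the threshold, ingroup cooperation can still be almost perfect, and intergroup cooperation can approach any level up to $y^*$. The members would all gain from full cooperation, but no norm in the class can enforce it. By Corollary~\ref{cor:infinite}, partial ingroup favoritism can be stable for every $b>c$ even in infinite groups.

The alarm is necessary for lowering the threshold for full cooperation. If $J=0$ and $K/n\to0$, Proposition~\ref{prop:necessary} with $s=1$ shows that $br\ge c$ is required however many grades there are. A single alarm attains the optimum, and $n^{o(1)}$ alarms do not improve on it.

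\subsection{Relationship to previous models}

The results are consistent with those of \citet{Masuda2012}, whose search covered a smaller class of norms and infinite groups. \citet{Nakamura2012} found cooperation under standing at low $b/c$, but in their model every group keeps a personal reputation for each outsider. Here, a donor sees only one binary reputation for an entire outgroup.

The ingredients of the ladder have precedents. Enforcement by personal labels under random matching was developed by \citet{Kandori1992}, and scores that move one step at a time were used by \citet{Nowak1998}. Excusing the player with the best score from helping resembles the bounded favor accounts of \citet{Mobius2001}. Graduated sanctions were emphasized by \citet{Ostrom1990}. Folk theorems \citep{Fudenberg1994} lead one to expect cooperation among a fixed number of patient players with unlimited memory, and \citet{Sugaya2026} relate the feasible group size to discounting and the precision of monitoring. The contribution here is the exact trade-off among group size, the number of grades, the error rate, and the frequency of ingroup interactions, given by Eqs.~\eqref{eq:kappa} and \eqref{eq:ystar}.

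\subsection{Limitations}

For finite groups, optimality is proved only for fair pairs with the information structure of Sec.~2.1. Norms that blame obedient players, pool several players' assessments in one grade, or give groups very long memories are not covered. Against group mutants, I prove that the gain can be made arbitrarily small, not that it is negative.

The constructions change grades slowly. This is harmless for long-run average payoffs, but short-lived players would face an additional constraint. The analysis is also static: it shows which levels of intergroup cooperation can be maintained and leaves open how the corresponding norms could evolve.

\section*{Appendix A: Slow updating of the grades}

This appendix proves Eq.~\eqref{eq:average}. All estimates are uniform in $p\in[0,1]$.

The generator has the form $\mathcal L=\mathcal L_0+q\mathcal L_1$, where $\mathcal L_0$ changes only the record and $\mathcal L_1$ is bounded. On functions of $X$ alone, $\mathcal L$ acts as $q$ times the generator of $n$ independent copies of $Q$. Therefore, $\mathcal L(H_0/q)=\bar\pi-\bar f$.

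For fixed $X$, the function $\bar f-f$ has mean zero under the stationary distribution of $\mathcal L_0$. Hence there is $\chi(X,\omega)$ with $\mathcal L_0\chi=\bar f-f$. It can be chosen uniformly bounded, because the record is replaced after $K$ outgroup rounds. Thus
\[
\mathcal L(H_0/q+\chi)=\bar\pi-f+q\mathcal L_1\chi.
\]
Taking stationary expectations gives $\pi=\bar\pi+O(q)$. The same argument, with $f$ replaced by the indicator that the group is G, proves the first part of Eq.~\eqref{eq:average}.

The function $\tilde H=H-H_0/q-\chi$ now satisfies $\mathcal L\tilde H=O(q)$. Fix a reference state. From any initial state, the grades equal those of the reference state at time $1/q$ with probability bounded below independently of $q$. For small $q$, with probability at least $[(1-r)\epsilon/2]^K$, the next $K$ rounds in the group are outgroup rounds that leave the grades unchanged and produce the reference record. The mean hitting time of the reference state is therefore $O(1/q)$. By Dynkin's formula, $\tilde H$ differs from its value at that state by $O(q)\cdot O(1/q)=O(1)$. This proves the second part.

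\end{document}
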